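\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lk}{\mathcal L}
\newcommand{\Ci}{\mathcal C}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Nor}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{D}{\to}}
\newcommand{\ce}{{\check e}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Estimating the perturbed utility route choice model\\ at the optimal rate $\sqrt{N\log N}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
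\maketitle

\begin{abstract}
We show that corner solutions allow the perturbed utility route choice (PURC) model to be estimated from $N$ trips faster than at rate $\sqrt N$. Our estimator consists of a convex minimization and one linear update. When trips are continuously distributed across the boundaries at which routes come into use, it is asymptotically normal at rate $\sqrt{N\log N}$ in all parameter directions that these boundaries identify. A local asymptotic minimax bound shows that the rate, the variance and the set of directions are all optimal. For general designs, the same estimator attains the $\sqrt N$ efficiency bound, under weaker assumptions than those used for the microPURC estimator.
\end{abstract}

\section{Introduction}

This paper determines how precisely the perturbed utility route choice (PURC) model \citep{FPR22} can be estimated from individual trips, and gives an estimator that attains this precision.

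Our results improve on the main statistical result of \citet[Theorem 3]{FNRY26}, henceforth FNRY. They prove that their microPURC estimator is asymptotically normal at rate $\sqrt N$, with a sandwich variance. That result has three limitations. First, it assumes a single neighborhood of the true parameter on which almost no trip changes its set of active links. This rules out continuously distributed attributes that carry routes into and out of use. Second, the estimator is not efficient in general. Third, its algorithm is only guaranteed to converge locally. We remove all three limitations, and we find that the case excluded by the first is the one in which the data are most informative.

To see why, recall that a PURC traveler chooses link flows $x\ge0$ to minimize $(Z\beta)^\top x+F(x)$ subject to flow conservation, and that the observed route $y$ has mean $x$. The indicator $y_e$ of link $e$ therefore has variance $x_e(1-x_e)$, whatever the distribution of routes. Its information about $\beta$ is
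\begin{equation}\label{eq:intuition}
\frac{\nabla_\beta x_e\,\nabla_\beta x_e^\top}{x_e(1-x_e)}.
\end{equation}
In a logit model the gradient vanishes with the probability. A PURC flow instead reaches zero with nonzero slope, so \eqref{eq:intuition} grows like $1/x_e$. If trips have a positive density at this boundary, the average information diverges logarithmically.

The difficulty is that the informative trips are those at which the predicted flow is about to have a kink, and the location of the kink is unknown. Moreover, the model leaves the joint distribution of the link indicators unspecified. We start from a convex pilot estimate and set aside the trips that lie within slightly more than $N^{-1/2}$ of a kink. For each remaining trip, we build an instrument from its least-used active link. One linear update then gives an estimator $\hat\beta$ with the following properties.

\begin{itemize}
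\item Under assumptions implied by those of FNRY, $\sqrt N(\hat\beta-\beta_0)$ is asymptotically normal. Its variance is never larger than that of microPURC and can be smaller by an arbitrary factor (Theorem \ref{thm:root} and Section \ref{sec:example}).
\item With continuous heterogeneity, let $J$ be the boundary information matrix, given by the explicit integral \eqref{eq:J}. If $J$ is nonsingular, then
\[
\sqrt{N\log N}\,(\hat\beta-\beta_0)\dto\Nor(0,2J^{-1})
\]
for every route distribution consistent with the model. If $J$ is singular, the corresponding statement holds on its range (Theorem \ref{thm:fast}).
\item No estimator does better in the local minimax sense, even if routes are known to follow the Markov process used by FNRY (Theorem \ref{thm:lower}).
\end{itemize}

\subsection{Literature review}

\paragraph{The PURC model} \citet{FPR22} estimate the model by regression on aggregated flows, and FNRY extend the regression approach to individual trips. \citet{FNPRY25} differentiate the optimal flow with respect to link costs, and \citet{FS26} develop the duality theory. The formula for the derivative in Section \ref{sec:behavior} is known from this work.

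\paragraph{Estimation with zero probabilities} The Fenchel--Young loss of \citet{BMN20} is convex and stays finite when an observed choice has zero predicted probability. \citet{LYL26} apply it to perturbed utility discrete choice and prove consistency and asymptotic normality, and \citet{FS26} discuss it in connection with PURC. We use it as our pilot. With two routes and a quadratic perturbation, PURC becomes the ramp model of binary response, for which \citet{CMW26} prove that nonlinear least squares is $\sqrt N$-asymptotically normal. We know of no earlier faster rate for these models.

\paragraph{Efficient and nonregular estimation} \citet{Cha87} gives the efficiency bound for conditional moment restrictions. Attaining it with a growing set of instruments \citep{New90,DIN03}, regularizing the weight matrix \citep{CF00}, and reserving a vanishing share of the sample for a preliminary estimate \citep{Bic82} are established techniques. Theorem \ref{thm:root} adapts them to a mean function with kinks. The rate $\sqrt{N\log N}$ is classical for parametric densities that vanish linearly at an unknown endpoint \citep{Woo72,IH81,Smi85}, and the logarithm has the same origin here. The main contribution of this paper is in Theorems \ref{thm:fast} and \ref{thm:lower}, which obtain this rate and its sharp constant on a general network, from a conditional mean restriction alone.

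\subsection{Layout}

Section \ref{sec:setup} describes the model and the way routes come into use. Section \ref{sec:estimation} defines the estimator and states the three theorems. Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} discusses limitations. All proofs are in the appendix.

\section{Model setup}\label{sec:setup}

Consider a finite directed network with link set $\Lk$ and node--link incidence matrix $A$. A trip has an origin $o$ and a reachable destination $d\neq o$. They are encoded in a vector $b$, so that unit flows from $o$ to $d$ satisfy $Ax=b$. A \emph{route} is a simple directed path from $o$ to $d$, identified with its link set and with its incidence vector. We write $u_e$ for the unit vector of link $e$.

The perturbation is $F(x)=\sum_eF_e(x_e)$, where $F_e(0)=F_e'(0)=0$ and $F_e''$ is continuous and positive. At link costs $c$, the traveler chooses
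\begin{equation}\label{eq:primal}
\hat x(c,b)=\argmin\{c^\top x+F(x):x\ge0,\ Ax=b\}.
\end{equation}
The minimal value is $\Psi(c,b)$, and we often omit the argument $b$. With strictly positive costs, written $c\gg0$, the solution is acyclic and lies in $[0,1]^\Lk$. Only the restriction of $F_e$ to $[0,1]$ then matters. We therefore redefine $F_e$ on the rest of $\R$ by continuing $F_e''$ as a constant on each side of $[0,1]$. Now $F$ is strongly convex, \eqref{eq:primal} has a unique solution for every $c\in\R^\Lk$, and $\Psi$ is concave in $c$ with gradient $\hat x$.

An observation is a triple $(y,Z,b)$, where $y$ is a route and $Z\in\R^{\Lk\times K}$ holds the link attributes. The model is
\begin{equation}\label{eq:mean}
\E[y\mid Z,b]=\hat x(Z\beta_0,b).
\end{equation}
Many route distributions have the same mean. For an acyclic unit flow $x$ with outflow $X_i$ at node $i$, one of them is the \emph{Markov law}
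\begin{equation}\label{eq:markov}
\pi_x(y)=\prod_{e=(i,j)\in y}\frac{x_e}{X_i},\qquad 0/0:=0.
\end{equation}
It has mean $x$ and visits node $i\ne d$ with probability $X_i$ (FNRY, Section 2). Our estimator does not assume this law.

\subsection{Optimizing behavior}\label{sec:behavior}

For a link set $S$ containing a route, let $\Ci(S)=\{z:Az=0,\ z_e=0\text{ for }e\notin S\}$ be its space of circulations, and let $P^S$ be the orthogonal projection onto $\Ci(S)$. Let $x^S(c)$ minimize $c^\top x+F(x)$ over the vectors supported in $S$ that satisfy $Ax=b$, without sign constraints. Its first-order condition is $P^S(c+\nabla F(x^S))=0$. By the implicit function theorem, $x^S$ is continuously differentiable with derivative $-R^S$, where
\begin{equation}\label{eq:R}
R^S(c)=\bigl(P^S\,\nabla^2F(x^S(c))\,P^S\bigr)^+
\end{equation}
and $+$ denotes the Moore--Penrose inverse. The active set is $S(c)=\{e:\hat x_e(c)>0\}$, and $\hat x(c)=x^{S(c)}(c)$. We put $P(c)=P^{S(c)}$ and $R(c)=R^{S(c)}(c)$.

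Suppose $c\gg0$, and measure distance by the marginal costs $\kappa=c+\nabla F(\hat x(c))\gg0$. The \emph{slack} of link $e=(i,j)$ is
\[
\gamma_e(c)=\dist(o,i)+\kappa_e+\dist(j,d)-\dist(o,d)\in[0,\infty].
\]
The set $\bar S(c)=\{e:\gamma_e(c)=0\}$ is the union of the shortest routes. Since $\hat x(c)$ minimizes $\kappa^\top x$ over feasible flows, $S(c)\subseteq\bar S(c)$. On $\bar S(c)$ we have $\kappa_e=\dist(o,j)-\dist(o,i)$. Hence $\bar S(c)$ is acyclic, every route in it is shortest, and
\begin{equation}\label{eq:between}
\hat x(c)=x^{S'}(c)\quad\text{whenever }S(c)\subseteq S'\subseteq\bar S(c).
\end{equation}
Define the smallest active flow and the \emph{margin} by
\[
x_*(c)=\min_{e\in S(c)}\hat x_e(c),\qquad
m(c)=\min\Bigl\{x_*(c),\ \min_{e\notin S(c)}\gamma_e(c),\ \min_ec_e\Bigr\}.
\]
We set $m(c)=0$ if some cost is not positive.

\paragraph{Switching points} A cost vector $c\gg0$ is a \emph{switching point} if $m(c)=0$, or equivalently if $S\ne\bar S$. A \emph{detour} of $S$ is a directed path of links outside $S$ whose end nodes are on $S$ and whose inner nodes are not. A shortest route through a link of $\bar S\setminus S$ contains a detour. Adding that detour to $S$ gives another union of routes and raises $\dim\Ci(S)$ by one. Thus $\bar S$ is obtained from $S$ by adding $\dim\Ci(\bar S)-\dim\Ci(S)$ detours in turn. We call this number the \emph{order} of the switching point. A switching point of order one is \emph{simple}: exactly one detour is about to come into use.

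\section{Estimation}\label{sec:estimation}

From now on, $x,P,R,m,x_*$ without arguments denote values at $c=Z\beta_0$. We put $D=-RZ$ and write $D_e\in\R^K$ for the transposed row of $D$ that belongs to link $e$.

\begin{assumption}\label{as:basic}\
\begin{itemize}
\item[a)] The trips $(y^n,Z^n,b^n)$, $n=1,\dots,N$, are independent copies of $(y,Z,b)$.
\item[b)] Equation \eqref{eq:mean} holds and $Z\beta_0\gg0$ almost surely.
\item[c)] Each $F_e''$ is Lipschitz on $[0,1]$.
\item[d)] $\E\norm Z^2<\infty$, and $H=\E[Z^\top PZ]$ is nonsingular.
\item[e)] For almost every $(Z,b)$, the set $S(Z\beta,b)$ is constant for $\beta$ in a neighborhood of $\beta_0$ that may depend on $(Z,b)$.
\end{itemize}
\end{assumption}

These conditions follow from Assumption 1 of FNRY, which requires four continuous derivatives in c) and a neighborhood common to all trips in e). By the next lemma, our item e) holds whenever switching points have probability zero, and $D$ is then the derivative of the flow with respect to $\beta$.

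\begin{lemma}\label{lem:flow}
Under Assumption \ref{as:basic}(c), there is a constant $C_0$ such that for all $c,c'$:
\begin{itemize}
\item[a)] $\norm{\hat x(c')-\hat x(c)}\le C_0\norm{c'-c}$ and $C_0^{-1}P(c)\preceq R(c)\preceq C_0P(c)$.
\item[b)] If $S(c')=S(c)$, then $\norm{R(c')-R(c)}\le C_0\norm{c'-c}$ and
\[
\norm{\hat x(c')-\hat x(c)+R(c)(c'-c)}\le C_0\norm{c'-c}^2.
\]
\item[c)] If $C_0\norm{c'-c}<m(c)$, then $S(c')=S(c)$ and $m(c')\ge m(c)/2$.
\end{itemize}
\end{lemma}

The asymptotic variance that FNRY obtain for microPURC is
\[
V_{\rm mic}=H^{-1}\E\bigl[Z^\top P\nabla^2F(x)(y-x)(y-x)^\top\nabla^2F(x)PZ\bigr]H^{-1}.
\]
It corresponds to one particular instrument. Our benchmark at rate $\sqrt N$ is the symmetric matrix $V_*$ that optimizes over all square-integrable instruments $G=G(Z,b)\in\R^\Lk$:
\begin{equation}\label{eq:Vstar}
a^\top V_*a=\inf\bigl\{\E[(G^\top(y-x))^2]:\E[D^\top G]=a\bigr\},\qquad a\in\R^K.
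\end{equation}
The constraint is met by $G=-Z(\E[Z^\top RZ])^{-1}a$. The right side is a quadratic form in $a$, since it is the infimum of a nonnegative quadratic form under a linear constraint. The matrix $V_*$ may be singular or zero.

\subsection{Implementation and convergence}

Fix functions $q_j(Z,b)\in\R^\Lk$, $j\ge1$, with $\sum_j\sup\norm{q_j}^2\le1$, whose span is dense among square-integrable instruments. One choice works for every distribution: enumerate the functions $u_e1\{(Z,b)\in B\}$ over links $e$ and dyadic cubes $B$, and multiply the $j$th by $2^{-j}$.

\begin{algorithm}\label{alg}\
\begin{description}
\item[Step 0.] Choose $k=k_N\to\infty$ and $\lambda=\lambda_N\to\infty$ with $\lambda=o(\log N)$. Set
\[
M=\lceil N/\lambda\rceil,\qquad r=\lambda/\sqrt N,\qquad\varepsilon=\lambda^6/\sqrt N.
\]
\item[Step 1.] Let $\check\beta$ minimize the convex function $\sum_{n\le M}\{y^{n\top}Z^n\beta-\Psi(Z^n\beta,b^n)\}$.
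\item[Step 2.] For each trip $n>M$, compute $\check x=\hat x(Z\check\beta)$ and $\check D=-R(Z\check\beta)Z$. Let $\ce$ be the first link at which $\check x$ takes its smallest positive value. Set $T=1$ if
\begin{equation}\label{eq:screen}
\norm Z\le\lambda,\quad\check x_\ce\ge\varepsilon,\quad\text{and }S(Z\beta)\text{ is constant on }\{\norm{\beta-\check\beta}_1\le r\},
\end{equation}
and $T=0$ otherwise.
\item[Step 3.] For each such trip, form the $|\Lk|\times(K+k)$ instrument matrix and its moments,
\[
Q=T\bigl[\,u_\ce\check D_\ce^\top/\check x_\ce,\ q_1,\dots,q_k\,\bigr],\qquad\check g=Q^\top(y-\check x).
\]
\item[Step 4.] Let $\E_N$ denote the average over $n>M$. Put $\hat\Gamma=\E_N[Q^\top\check D]$ and $\hat\Omega=\E_N[\check g\check g^\top]+I/\lambda$, and return
\[
\hat V=(\hat\Gamma^\top\hat\Omega^{-1}\hat\Gamma)^{-1},\qquad
\hat\beta=\check\beta+\hat V\hat\Gamma^\top\hat\Omega^{-1}\E_N[\check g].
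\]
\end{description}
\end{algorithm}

The minimizer in Step 1 and the inverse in Step 4 exist with probability tending to one. Otherwise the output is arbitrary. The only optimization over $\beta$ is convex, so no good starting value is needed.

\paragraph{Practical guidance} When $F$ is quadratic, the optimality conditions for a given active set are linear in costs, flows and multipliers. The set $\{c:S(c)=S\}$ is then convex, and the last condition in \eqref{eq:screen} need only be checked at the $2K$ vertices of the ball. For general $F$, that condition may be replaced by $m(Z\check\beta)\ge\varepsilon$, which takes two shortest-path computations. All results below also hold for this \emph{margin screen}, provided $m>0$ almost surely.

\begin{theorem}\label{thm:root}
Under Assumption \ref{as:basic},
\[
\sqrt N(\hat\beta-\beta_0)\dto\Nor(0,V_*),\qquad\hat V\pto V_*,\qquad V_*\preceq V_{\rm mic}.
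\]
Let $\Sigma=\Cov(y\mid Z,b)$. If $\range D\subseteq\range\Sigma$ almost surely and $\E[D^\top\Sigma^+D]$ is finite, then $V_*$ equals Chamberlain's bound $(\E[D^\top\Sigma^+D])^{-1}$.
\end{theorem}

\subsection{The optimal rate}

We now consider trips that are continuously distributed across switching points.

\begin{assumption}\label{as:cont}
There are finitely many types of trips, and each type satisfies the following.
\begin{itemize}
\item[a)] The vector $b$ is fixed and $Z=\zeta(t)$. Here $t\in\R^\tau$ has a continuous density $f$ with compact support, $\zeta$ is continuously differentiable, and $c(t)=\zeta(t)\beta_0\gg0$ on the support.
\item[b)] Let $t_0$ be in the support and let $c(t_0)$ be a switching point with sets $S\subset\bar S$. Then the derivative of $t\mapsto(x_e^{\bar S}(c(t)))_{e\in\bar S\setminus S}$ at $t_0$ has rank equal to the order of the switching point.
\end{itemize}
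\end{assumption}

We scale $f$ to integrate to the population share of the type, and we call $t$ a switching point if $c(t)$ is one. The variable $t$ may be a scalar, such as income or departure time, or it may be the whole attribute matrix. Item b) says that the population crosses the switching boundaries transversally. Assumption \ref{as:cont} implies that $m>0$ almost surely (Lemma \ref{lem:geometry}), and hence implies Assumption \ref{as:basic}(e).

Near a simple switching point, take a link $e$ on the detour and define
\[
\varphi(t)=x_e^{\bar S}(\zeta(t)\beta_0),\qquad
\dot\varphi(t)=-\zeta(t)^\top R^{\bar S}(c(t))u_e.
\]
These are the signed flow on the detour and its gradient with respect to $\beta$. The \emph{boundary information} is
\begin{equation}\label{eq:J}
J=\sum_{\text{types}}\ \int_{\{\text{simple switching points}\}}
\frac{\dot\varphi(t)\dot\varphi(t)^\top}{\norm{\nabla_t\varphi(t)}}\,f(t)\,d\Ha(t).
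\end{equation}
Here $\Ha$ is $(\tau-1)$-dimensional Hausdorff measure, so the integral is a sum when $\tau=1$. The appendix shows that $J$ is finite. Let $\Pi$ be the orthogonal projection onto $\range J$.

\begin{lemma}\label{lem:primitive}
Suppose Assumptions \ref{as:basic}(c) and \ref{as:cont}(a) hold.
\begin{itemize}
\item[a)] Assumption \ref{as:cont}(b) holds for a type if the derivative of $c(t)$ has rank $|\Lk|$ on the support. If $\tau=1$, it holds for $\zeta+Z_1$ for Lebesgue-almost every constant matrix $Z_1$ that keeps costs positive.
\end{itemize}
Suppose also that Assumption \ref{as:cont}(b) holds.
\begin{itemize}
\item[b)] If some type has $t=Z$ and $f>0$ at some switching point, then $\range J$ contains every $a$ with $a^\top\beta_0=0$. If the active set at that point is a single route, then $J$ is nonsingular.
\item[c)] If $J\ne0$, there is no neighborhood of $\beta_0$ on which almost all trips have constant active sets. Thus Assumption 1(e) of FNRY fails.
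\end{itemize}
\end{lemma}

The next theorem is our main result.

\begin{theorem}\label{thm:fast}
Under Assumptions \ref{as:basic} and \ref{as:cont}, for every route distribution satisfying \eqref{eq:mean},
\[
\sqrt{N\log N}\;\Pi(\hat\beta-\beta_0)\dto\Nor(0,2J^+),\qquad(\log N)\,\Pi\hat V\Pi\pto2J^+.
\]
\end{theorem}

The user need not know which rate applies. The ratio of $a^\top(\hat\beta-\beta_0)$ to the standard error $(a^\top\hat Va/N)^{1/2}$ is asymptotically standard normal both when $a^\top V_*a>0$ and when $0\ne a\in\range J$. The gradient of a ratio of two coefficients is orthogonal to $\beta_0$. In the setting of Lemma \ref{lem:primitive}(b), a value of travel time is therefore always estimated at the faster rate.

To state the lower bound, put
\[
L=\tfrac12\log N,\qquad\delta=(NL)^{-1/2}.
\]
Let $\mathbb P$ be the distribution of a trip and $p=p(\cdot\mid Z,b)$ its conditional route distribution. Call $p$ \emph{nondegenerate} if $p\ge\alpha\pi_x$ almost surely for some constant $\alpha>0$. The Markov law is the case $\alpha=1$.

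\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{as:basic} and \ref{as:cont} hold and $p$ is nondegenerate. For each $h\in\R^K$ and large $N$, there is a trip distribution $\mathbb P_{N,h}$ with the same distribution of $(Z,b)$ that satisfies \eqref{eq:mean} at $\beta_0+\delta h$. It is Markov if $p$ is Markov, $\mathbb P_{N,0}=\mathbb P$, and the following hold.
\begin{itemize}
\item[1.] There are random vectors $\Delta_N\dto\Nor(0,J)$ such that, under $\mathbb P$,
\begin{equation}\label{eq:LAN}
\log\frac{d\mathbb P_{N,h}^{\otimes N}}{d\mathbb P^{\otimes N}}=h^\top\Delta_N-\tfrac12h^\top Jh+o_p(1).
\end{equation}
\item[2.] Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $\R_+$. For $a\in\range J$ and any estimators $\hat\vartheta_N$,
\begin{equation}\label{eq:minimax}
\sup_{\substack{\mathcal I\subset\R^K\\ \text{finite}}}\liminf_{N\to\infty}\max_{h\in\mathcal I}\ \E_{N,h}\,w\Bigl(\frac{\hat\vartheta_N-a^\top(\beta_0+\delta h)}{\delta}\Bigr)\ \ge\ \int w\,d\Nor(0,a^\top J^+a).
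\end{equation}
Equality holds for $\hat\vartheta_N=a^\top\hat\beta$.
\item[3.] For $a\notin\range J$, the left side of \eqref{eq:minimax} equals $\sup w$ for all estimators.
\end{itemize}
\end{theorem}

Thus $a^\top\beta$ can be estimated at rate $\sqrt{N\log N}$ in the local minimax sense exactly when $a\in\range J$, and $\hat\beta$ is optimal for all such $a$ at once. Knowing that routes are Markov does not improve the bound.

\section{A two-route example}\label{sec:example}

Take two parallel links, $F(x)=\frac12\norm x^2$, $K=1$, $\beta_0=1$ and $Z=(1+z,1)^\top$ with $z>0$. The flow on the first link is $\max\{0,(1-z\beta)/2\}$. For $z<1$ we have $D_1=-z/2$ and $x_1(1-x_1)=(1-z^2)/4$. Hence
\[
V_{\rm mic}=\frac{\E[z^2(1-z^2)1\{z<1\}]}{(\E[z^21\{z<1\}])^2},\qquad
V_*=\Bigl(\E\Bigl[\frac{z^21\{z<1\}}{1-z^2}\Bigr]\Bigr)^{-1}.
\]

First let $z$ equal $1/2$ or $z_1<1$ with equal probability. The assumptions of FNRY hold. As $z_1\uparrow1$, $V_{\rm mic}\to6/25$ while $V_*\to0$. The efficiency gain in Theorem \ref{thm:root} is therefore unbounded even within their setting.

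Next let $z$ have a continuous, compactly supported density with $f(1)>0$. The only switching point is $z=1$, where $\dot\varphi=\varphi'=-1/2$. Thus $J=f(1)/2$ and
\[
\sqrt{N\log N}\,(\hat\beta-1)\dto\Nor\bigl(0,4/f(1)\bigr).
\]
Any estimator with a nondegenerate $\sqrt N$ limit has asymptotic efficiency zero relative to $\hat\beta$.

\section{Concluding remarks}\label{sec:conclusion}

Under continuous heterogeneity, the best attainable precision in the PURC model is set by the trips that have a barely used detour. A convex pilot and one linear update extract this information without a model for the route distribution.

The results are asymptotic. The gain in rate is logarithmic, the tuning sequences were chosen to keep the proofs short, and we have not studied finite-sample performance. The gain also depends on \eqref{eq:mean} being correct at small flows, so it may be sensitive to errors such as incorrect map matching. Data-driven tuning and robustness to such errors are natural next questions.

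\appendix
\section{Appendix}

Section \ref{app:notation} lists the notation. Section \ref{app:geometry} studies the optimal flow and its switching points, and Section \ref{app:asymptotics} proves the theorems. The letter $C$ denotes constants that do not depend on $N$ or on the trip. Inequalities involving $N$ are asserted for large $N$.

\subsection{Index of notation}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$S,\ \bar S$ & Active links; links on shortest routes\\
$x^S,\ -R^S$ & Optimal flow on $S$ without sign constraints; its derivative\\
$x,\ D$ & True flow; its derivative with respect to $\beta$\\
$x_*,\ m$ & Smallest active flow; margin\\
$\check x,\ \check D,\ \ce$ & Flow, derivative and least-used link at the pilot\\
$T,\ Q$ & Screening indicator; instrument matrix\\
$r,\ \varepsilon$ & $\lambda/\sqrt N$; $\lambda^6/\sqrt N$\\
$L,\ \delta,\ \sigma$ & $\frac12\log N$; $(NL)^{-1/2}$; $1/\log L$\\
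$J,\ \Pi$ & Boundary information; projection onto its range\\
$U,\ v$ & Trips with one barely used detour; their score\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The optimal flow and its switching points}\label{app:geometry}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
The functions $F_e''$ are Lipschitz on $\R$ and lie between two positive constants. Write $z=\hat x(c)$ and $z'=\hat x(c')$. Adding the two optimality conditions gives
\[
(\nabla F(z')-\nabla F(z))^\top(z'-z)\le-(c'-c)^\top(z'-z),
\]
and strong convexity gives the Lipschitz bound in a). By \eqref{eq:R}, each $R^S$ lies between two positive multiples of $P^S$. So $x^S$ is Lipschitz, and then so is $R^S$. There are finitely many pairs $(S,b)$. This completes a), and b) follows by expanding $x^S$ for the common active set $S$.

A finite distance is the minimum of finitely many linear functions of $\kappa$. By a), the finite slacks are therefore Lipschitz on $\{c\gg0\}$. For $C_0$ large enough, the hypothesis of c) ensures that each cost, flow and finite slack changes by at most $m(c)/2$. Active links keep positive flow, and inactive links keep positive slack. This proves c).
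\end{proof}

We next isolate the informative trips. Put $\sigma=1/\log L$. Let $U=U_N$ be the set of $(Z,b)$ with the following properties at $\beta_0$:
\begin{itemize}
\item The active set consists of a union of routes $S^-$ and one detour of $S^-$.
\item The flow on the detour lies in $[2\varepsilon,L^{-2}]$.
\item All flows on $S^-$, all slacks of inactive links and all link costs are at least $\sigma$.
\item $\norm{(I-\Pi)D_*}\le1/L$.
\end{itemize}
Here $D_*$ and $y_*$ denote the values of $D_e$ and $y_e$ on the detour, which are the same for all its links by flow conservation. On $U$, the detour flow equals both $x_*$ and $m$.

\begin{lemma}\label{lem:geometry}
Under Assumptions \ref{as:basic}(c) and \ref{as:cont}, $J$ is finite and
\begin{itemize}
\item[a)] $\Pr(m\le s)\le Cs$ for all $s>0$;
\item[b)] $\E[1_UD_*D_*^\top/x_*]=LJ+o(L)$;
\item[c)] $\E[1_{U^c}1\{x_*\ge\varepsilon/2\}/x_*]=o(L)$.
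\end{itemize}
\end{lemma}

Since $x_*\ge m$ and $\log(1/\varepsilon)\sim L$, integrating the bound in a) also gives
\begin{equation}\label{eq:moments}
\E[1\{x_*\ge\varepsilon/2\}/x_*]\le CL,\qquad\E[1\{x_*\ge\varepsilon/2\}/x_*^3]\le C/\varepsilon^2.
\end{equation}

\begin{proof}
We compute the contribution of one type and then sum over types.

\emph{Step 1: local description.} Fix $t_0$ in the support of $f$. If $t_0$ is not a switching point, $m$ is bounded below near $t_0$ by Lemma \ref{lem:flow}(c). Otherwise let $S\subset\bar S$ be its two sets, and fix a route $y_0\subseteq S$. On a small ball around $t_0$, the flows on $S$, the slacks outside $\bar S$ and all costs are bounded below. Hence
\begin{equation}\label{eq:nest}
S\subseteq S(c(t))\subseteq\bar S(c(t))\subseteq\bar S.
\end{equation}
For each union of routes $S'$ with $S\subseteq S'\subseteq\bar S$, consider the functions
\begin{align*}
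\chi(c)&=x_e^{S'}(c),&&e\in S'\setminus S,\\
\chi(c)&=(y_1-y_0)^\top\bigl(c+\nabla F(x^{S'}(c))\bigr),&&y_1\subseteq\bar S\text{ a route not contained in }S'.
\end{align*}
There are finitely many of them. With $S'=S(c(t))$, each flow on $S'\setminus S$ is a function of the first kind, evaluated at $c(t)$. Each slack on $\bar S\setminus S'$ is one of the second kind. Indeed, $y_0$ is a shortest route at $t$. On a small enough ball, a shortest $o$--$d$ walk through $e\in\bar S$ at $t$ is also one at $t_0$, and so is a route in $\bar S$. It follows that, on the ball, each of $m$ and $x_*$ either exceeds a fixed positive constant or equals some $\chi(c(t))$.

\emph{Step 2: nonzero gradients.} Let $W$ be the image of $\Ci(\bar S)$ under restriction to the coordinates $\bar S\setminus S$. The kernel of this restriction is $\Ci(S)$, so $\dim W$ is the order of the switching point. The map $\psi(c)=(x_e^{\bar S}(c))_{e\in\bar S\setminus S}$ takes values in $W$, because $x^{\bar S}(c)-y_0\in\Ci(\bar S)$. Its derivative is onto $W$ everywhere, because $\range R^{\bar S}=\Ci(\bar S)$. By \eqref{eq:between}, $\psi(c(t_0))=0$.

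If $\psi(c)=0$, then $x^{\bar S}(c)$ is supported in $S$ and equals $x^{S'}(c)$. Its marginal cost is orthogonal to $\Ci(\bar S)$, which contains $y_1-y_0$. Thus every $\chi$ vanishes on the manifold $\{\psi=0\}$, and so $d\chi=\ell\circ d\psi$ at $c(t_0)$ for some linear functional $\ell$ on $W$.

Moreover, $d\chi\ne0$. For the first kind, $\partial\chi/\partial c_e=-R^{S'}_{ee}<0$, since a route in $S'$ through $e$, minus $y_0$, is a circulation that is nonzero at $e$. For the second kind, $\partial\chi/\partial c_e=1$ for $e\in y_1\setminus S'$. Hence $\ell\ne0$. By Assumption \ref{as:cont}(b), the derivative of $\psi(c(t))$ at $t_0$ is onto $W$, so $\chi(c(t))$ has nonzero gradient at $t_0$. Shrink the ball so that all these gradients are bounded away from zero, and write $\chi(t)$ for $\chi(c(t))$.

Using $\chi$ as a local coordinate shows that $\{|\chi|\le s\}$ has volume at most $Cs$ in the ball. Finitely many balls cover the support, which proves a). The same coordinate shows that $s\mapsto\int_{\chi=s}\varrho\,\norm{\nabla\chi}^{-1}d\Ha$ is bounded and continuous for each continuous $\varrho$ with compact support in the open ball. The coarea formula then gives
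\begin{equation}\label{eq:coarea}
\frac1L\int\frac{1\{s_N\le\chi\le s_N'\}}{\chi}\,\varrho\,dt\ \to\ \int_{\chi=0}\frac{\varrho}{\norm{\nabla\chi}}\,d\Ha
\end{equation}
whenever $\log(1/s_N)\sim L$ and $\log s'_N=o(L)$.

\emph{Step 3: negligible switching points.} Call a switching point in the support \emph{good} if it is simple and $f>0$ there, and \emph{bad} otherwise. The switching points in the support form a compact set. By \eqref{eq:nest} the good ones are relatively open in it, so the bad set is compact. By Assumption \ref{as:cont}(b), the switching points with a given pair $(S,\bar S)$ of order at least two lie in a $C^1$ submanifold of codimension at least two. They have $\Ha$-measure zero. Thus $f=0$ $\Ha$-almost everywhere on the bad set.

Choose continuous functions $\omega_\eta$ with values in $[0,1]$ that equal one within distance $\eta$ of the bad set and decrease to its indicator as $\eta\downarrow0$. Let $\{\varrho_i\}$ be a partition of unity for the finite cover by balls. Step 1 and \eqref{eq:coarea} give
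\begin{equation}\label{eq:bad}
\limsup_{N\to\infty}\frac1L\int\frac{1\{x_*\ge\varepsilon/2\}}{x_*}\,\omega_\eta f\,dt\ \le\ \sum_i\sum_\chi\int_{\chi=0}\frac{\varrho_i\omega_\eta f}{\norm{\nabla\chi}}\,d\Ha.
\end{equation}
The right side tends to zero as $\eta\downarrow0$, by dominated convergence.

\emph{Step 4: good switching points.} Near a good point, \eqref{eq:nest} shows that $\hat x$ is optimal among nonnegative flows supported in $\bar S$, and that the active set is $S$ or $\bar S$. Also $x^{\bar S}$ is positive on $S$. If $\varphi(t)\ge0$, then $x^{\bar S}$ is nonnegative and therefore equals $\hat x$. If $\varphi(t)<0$, the active set cannot be $\bar S$. Hence, on a small ball, $x_*=\varphi$ and $D_*=\dot\varphi$ where $\varphi>0$, while $x_*$ is bounded below where $\varphi\le0$. Where $\varphi=0$, all routes in $\bar S$ have the same marginal cost. The switching points in the ball are thus exactly the hypersurface $\{\varphi=0\}$, and all of them are good.

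If $h\in\ker J$, then $h^\top Jh=0$, and continuity of the integrand in \eqref{eq:J} forces $h^\top\dot\varphi=0$ on this hypersurface. Therefore
\begin{equation}\label{eq:inrange}
\dot\varphi(t)\in\range J\quad\text{at every good point }t.
\end{equation}
The function $\dot\varphi$ is locally Lipschitz and $\nabla\varphi\ne0$, so $\norm{(I-\Pi)\dot\varphi}\le C|\varphi|$ on a smaller ball. On that ball, for large $N$,
\[
U=\{2\varepsilon\le\varphi\le L^{-2}\}.
\]
For a continuous weight $\varrho$ supported in the ball, \eqref{eq:coarea} now gives
\[
\frac1L\int1_U\frac{D_*D_*^\top}{x_*}\varrho\,dt\to\int_{\varphi=0}\frac{\dot\varphi\dot\varphi^\top}{\norm{\nabla\varphi}}\varrho\,d\Ha.
\]
The integrand in c) is supported on $\{\varphi\le0\}$, $\{\varepsilon/2\le\varphi<2\varepsilon\}$ and $\{\varphi>L^{-2}\}$. These sets contribute $O(1)$, $O(1)$ and $O(\log L)$.

\emph{Step 5: conclusion.} All switching points in the support of $(1-\omega_\eta)f$ are good. Cover this support by finitely many balls that either are as in Step 4 or have $m$ bounded below, and use a partition of unity. With $(1-\omega_\eta)f$ in place of $f$, both in the expectations and in \eqref{eq:J}, we obtain b) and c). By \eqref{eq:moments} and the boundedness of $D$, the resulting limits in b) are bounded uniformly in $\eta$. Monotone convergence shows that $J$ is finite and that these limits, summed over types, tend to $J$. The remaining part, with weight $\omega_\eta f$, is controlled by \eqref{eq:bad}. Letting $\eta\downarrow0$ completes the proof.
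\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:primitive}]
a) The derivative of the map $\psi$ in Step 2 above is onto $W$, a fact that did not use Assumption \ref{as:cont}(b). This gives the first claim. For the second, fix one of the finitely many pairs $(S,\bar S)$. Since $\beta_0\ne0$, the map $(t,Z_1)\mapsto\psi((\zeta(t)+Z_1)\beta_0)$ is a $C^1$ submersion into $W$. As $\tau=1\le\dim W$, its zero set is a $C^1$ manifold of dimension at most $K|\Lk|$. By Sard's theorem, almost every $Z_1$ is a regular value of the projection of this manifold onto the $Z_1$ coordinates. For such $Z_1$, the derivative in $t$ is onto $W$ at every zero.

b) Start from a switching point with $f>0$. Choose one detour in $\bar S\setminus S$, and change $Z$ so as to raise slightly the costs of the other links in $\bar S\setminus S$. The optimal flow is unchanged, and we obtain a good point with the same active set. Let $h\in\ker J$. By \eqref{eq:inrange}, $u_e^\top R^{\bar S}Zh=0$ at this point, where $e$ is on the detour.

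If $h$ is not a multiple of $\beta_0$, choose $h'$ with $h'^\top\beta_0=0$ and $h'^\top h\ne0$. Adding a small multiple of $u_eh'^\top$ to $Z$ leaves costs unchanged, so the point stays good. But it changes $u_e^\top R^{\bar S}Zh$, since $R^{\bar S}_{ee}>0$. This contradicts \eqref{eq:inrange}, so $\ker J\subseteq\operatorname{span}\{\beta_0\}$.

Suppose the active set is a single route $y_0$, and let $y_1$ be the route through the detour. With $z=y_1-y_0$ we have $R^{\bar S}=zz^\top/(z^\top\nabla^2F(y_0)z)$. The two routes have equal marginal costs, so $z^\top Z\beta_0=\sum_{e'\in y_0\setminus y_1}F'_{e'}(1)>0$. Hence $u_e^\top R^{\bar S}Z\beta_0\ne0$, and $\beta_0\notin\ker J$.

c) Take a good point $t_0$ with $\dot\varphi(t_0)\ne0$. There are $\beta$ arbitrarily close to $\beta_0$ for which $x_e^{\bar S}(\zeta(t)\beta)<0$ at $t_0$, and hence on a neighborhood of $t_0$. That neighborhood contains a set of positive probability on which $\varphi>0$. On this set the active set is $\bar S$ at $\beta_0$ but not at $\beta$.
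\end{proof}

\subsection{Asymptotic theory}\label{app:asymptotics}

\begin{lemma}[The pilot]\label{lem:pilot}
Under Assumption \ref{as:basic}, with probability tending to one, $\check\beta$ exists and $\norm{\check\beta-\beta_0}_1\le r$.
\end{lemma}

\begin{proof}
Moving from $\beta_0$ to $\beta_0+h/\sqrt M$ changes the objective in Step 1 by
\[
\frac{h^\top}{\sqrt M}\sum_{n\le M}Z^{n\top}(y^n-x^n)
-\frac1M\sum_{n\le M}\int_0^1\sqrt M\,(Z^nh)^\top\bigl[\hat x(Z^n\beta_0+sZ^nh/\sqrt M)-x^n\bigr]ds.
\]
By Assumption \ref{as:basic}(e) and Lemma \ref{lem:flow}, the integral for a generic trip converges almost surely to $-h^\top Z^\top RZh$ and is bounded by $C\norm{Zh}^2$. It therefore converges in mean. The change in the objective is thus $h^\top\xi_M+\frac12h^\top\E[Z^\top RZ]h+o_p(1)$, with $\xi_M=O_p(1)$ and $\E[Z^\top RZ]\succeq H/C_0\succ0$. For random convex functions, pointwise convergence in probability to a fixed function is uniform on compact sets \citep{Pol91}. Apply this after subtracting $h^\top\xi_M$. With probability as close to one as desired, the change is positive on a sufficiently large sphere. By convexity, minimizers then exist and lie inside it. Hence $\check\beta-\beta_0=O_p(M^{-1/2})=o_p(r)$.
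\end{proof}

The pilot is independent of the trips $n>M$. To prove Theorems \ref{thm:root} and \ref{thm:fast}, it therefore suffices to treat $\check\beta$ as an arbitrary deterministic sequence with $\norm{\check\beta-\beta_0}_1\le r$, since convergence along all such sequences is uniform convergence over these balls. We do so until the proof of Theorem \ref{thm:lower}.

We use three properties of the screen: $T=1$ implies \eqref{eq:screen}; $T\to1$ almost surely; and, under Assumption \ref{as:cont}, $T=1$ on $U$. The margin screen has the first property by Lemma \ref{lem:flow}(c), since $\lambda r=o(\varepsilon)$. The second follows from Assumption \ref{as:basic}(e), or for the margin screen from $m>0$ and Lemma \ref{lem:flow}(c). For the third, $Z$ is bounded and $m\ge2\varepsilon$ on $U$, so $m(Z\check\beta)\ge\varepsilon$ and both screens pass.

When $T=1$, the active sets at $\check\beta$ and $\beta_0$ agree. Lemma \ref{lem:flow} then gives
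\begin{equation}\label{eq:kept}
\norm{\check x-x}\le C\norm Zr,\qquad\norm{\check D-D}\le C\norm Z^2r,\qquad\norm\rho\le C\norm Z^2r^2,
\end{equation}
where $\rho=x-\check x-\check D(\beta_0-\check\beta)$. Define
\[
g=Q^\top(y-x),\quad\Gamma=\E[Q^\top D],\quad\Omega=\E[gg^\top]+I/\lambda,\quad V_N=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}.
\]
Note that $\E g=0$. When $\Gamma$ has rank $K$,
\begin{equation}\label{eq:variational}
a^\top V_Na=\min\bigl\{\E[(\theta^\top g)^2]+\norm\theta^2/\lambda:\Gamma^\top\theta=a\bigr\},
\end{equation}
and the minimum is attained at $\theta_a=\Omega^{-1}\Gamma V_Na$.

\begin{lemma}[Linear expansion]\label{lem:expansion}
Under Assumption \ref{as:basic}, $\Gamma$ has rank $K$ for large $N$ and $V_N\to V_*$. For each $a\in\R^K$, $\E[(\theta_a^\top g)^2]\to a^\top V_*a$ and
\begin{align*}
\sqrt N\,a^\top(\hat\beta-\beta_0)&=\sqrt N\,\E_N[\theta_a^\top g]+o_p\bigl((a^\top V_Na)^{1/2}\bigr),\\
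a^\top\hat Va&=(1+o_p(1))\,a^\top V_Na.
\end{align*}
\end{lemma}

\begin{proof}
\emph{The limit of $V_N$.} The map $G\mapsto\E[D^\top G]$ is continuous on square-integrable instruments and onto $\R^K$. It remains onto when restricted to the dense span of the $q_j$. Choose $G_1,\dots,G_K$ in this span whose images form a basis. The objective in \eqref{eq:Vstar} is also continuous, since $y-x$ is bounded. Given $\eta>0$, we can therefore approximate a nearly optimal instrument and correct it with the $G_i$. This gives $G$ in the span with $\E[D^\top G]=a$ and objective at most $a^\top V_*a+\eta$.

By dominated convergence, $\E[TD^\top G]\to a$ and $\E[TD^\top G_i]\to\E[D^\top G_i]$. Thus $\Gamma$ eventually has rank $K$. A further correction with coefficients tending to zero gives a bounded sequence of feasible $\theta$ in \eqref{eq:variational}. It follows that $\limsup a^\top V_Na\le a^\top V_*a+\eta$. Conversely, $Q\theta_a$ is feasible in \eqref{eq:Vstar}, so
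\[
a^\top V_*a\le\E[(\theta_a^\top g)^2]\le a^\top V_Na.
\]
This proves both limits. In particular, $V_N$ is bounded.

\emph{The expansion.} The Frobenius norm of $Q$ is at most $C\lambda/\varepsilon+1\le C\sqrt N\lambda^{-5}$, and the operator norm of $\Omega^{-1/2}$ is at most $\lambda^{1/2}$. Put $\tilde g=\Omega^{-1/2}g$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\E[gg^\top]$. The sum $\sum_{j>K}\mu_j$ is at most the trace of the diagonal block belonging to $q_1,\dots,q_k$, which is at most $|\Lk|$. Hence
\[
\E\norm{\tilde g}^2=\sum_j\frac{\mu_j}{\mu_j+1/\lambda}\le K+\lambda|\Lk|,\qquad
\E\norm{\tilde g}^4\le CN\lambda^{-9}\,\E\norm{\tilde g}^2\le CN\lambda^{-8}.
\]
So $\xi=\sqrt N\,\E_N\tilde g=O_p(\lambda^{1/2})$, and $\E_N[\tilde g\tilde g^\top]$ differs from its mean by $O_p(\lambda^{-4})$ in Frobenius norm. That mean is at most $I$. By \eqref{eq:kept}, $\norm{\Omega^{-1/2}(\check g-g)}\le C\lambda^{-5/2}$. The Cauchy--Schwarz inequality now gives, in operator norm,
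\[
\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}=I+O_p(\lambda^{-5/2}).
\]
Its inverse $\hat W$ satisfies the same bound. Using \eqref{eq:kept} again,
\begin{gather*}
\hat\Gamma-\Gamma=\E_N[Q^\top(\check D-D)]+(\E_N-\E)[Q^\top D]=O(\lambda^{-2})+O_p(\lambda^{-4}),\\
\xi'=\sqrt N\,\Omega^{-1/2}\E_N[Q^\top\rho]=O(\lambda^{-1/2}).
\end{gather*}
None of these bounds depends on $k$.

The matrix $B=\Omega^{-1/2}\Gamma V_N^{1/2}$ has orthonormal columns, and $\hat B=\Omega^{-1/2}\hat\Gamma V_N^{1/2}=B+O_p(\lambda^{-3/2})$. Therefore $\hat B^\top\hat W\hat B\pto I$. Its inverse is $V_N^{-1/2}\hat VV_N^{-1/2}$, which proves the claim about $\hat V$. Finally, $\E_N\check g=\E_Ng+\hat\Gamma(\beta_0-\check\beta)+\E_N[Q^\top\rho]$, so
\[
\sqrt N\,V_N^{-1/2}(\hat\beta-\beta_0)=(\hat B^\top\hat W\hat B)^{-1}\hat B^\top\hat W(\xi+\xi')=B^\top\xi+O_p(\lambda^{-1/2}).
\]
Multiplying by $a^\top V_N^{1/2}$ gives the expansion.
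\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}]
By \eqref{eq:variational}, $\norm{\theta_a}^2\le\lambda a^\top V_Na\le C\lambda$. Thus $|\theta_a^\top g|/\sqrt N\le C\lambda^{-9/2}\to0$. Lemma \ref{lem:expansion}, the Lindeberg central limit theorem and the Cram\'er--Wold device give asymptotic normality. The lemma also gives $\hat V\pto V_*$.

By \eqref{eq:R}, $R\,\nabla^2F(x)P=P$. The instrument $G=-\nabla^2F(x)PZH^{-1}a$ is therefore feasible in \eqref{eq:Vstar}, and its objective is $a^\top V_{\rm mic}a$. Hence $V_*\preceq V_{\rm mic}$.

For the last claim, put $I_0=\E[D^\top\Sigma^+D]$. This matrix is nonsingular, since $h^\top I_0h=0$ implies $Dh=0$ almost surely and hence $h=0$. For feasible $G$, the Cauchy--Schwarz inequality gives $(a^\top h)^2\le h^\top I_0h\cdot\E[G^\top\Sigma G]$. Taking $h=I_0^{-1}a$ shows that $V_*\succeq I_0^{-1}$. For the converse, let $1_j=1\{\norm{\Sigma^+D}\le j\}$ and $I_j=\E[1_jD^\top\Sigma^+D]$. For large $j$, the instrument $1_j\Sigma^+DI_j^{-1}a$ is feasible, and its objective $a^\top I_j^{-1}a$ tends to $a^\top I_0^{-1}a$.
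\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Define the boundary score and its normalized sum,
\[
v=1_U\,D_*\frac{y_*-x_*}{x_*},\qquad\Delta_N=\delta\sum_{n=1}^Nv^n.
\]
Then $\E[v\mid Z,b]=0$. By Lemma \ref{lem:geometry}(b), $\E[vv^\top]=\E[1_UD_*D_*^\top(1-x_*)/x_*]=LJ+o(L)$. Also $\delta\norm v\le C\delta/\varepsilon\to0$. Hence $\Delta_N\dto\Nor(0,J)$. We will show that for $a\in\range J$,
\begin{equation}\label{eq:goal}
La^\top V_Na\to a^\top J^+a,\qquad\delta^{-1}a^\top(\hat\beta-\beta_0)=a^\top J^+\Delta_N+o_p(1).
\end{equation}
Since $\delta^{-2}=\frac12N\log N$, the theorem follows from \eqref{eq:goal} and Lemma \ref{lem:expansion}.

\emph{Step 1: the least-used link.} The attributes are now bounded. When $T=1$, \eqref{eq:kept} gives $x_*\ge\varepsilon/2$, $\frac12\le x_\ce/\check x_\ce\le2$, and
\[
\Xi=\check D_\ce/\check x_\ce-D_\ce/x_\ce\quad\text{satisfies}\quad\norm\Xi\le Cr/x_\ce^2.
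\]
By \eqref{eq:moments}, $\E[Tx_\ce\norm\Xi^2]\le Cr^2/\varepsilon^2\to0$. Put $g_0=TD_\ce(y_\ce-x_\ce)/x_\ce$. On $U$ we have $T=1$, and $\ce$ lies on the detour because $L^{-2}+Cr<\sigma-Cr$. So $g_0=v$ on $U$. Lemma \ref{lem:geometry}(c) gives
\begin{equation}\label{eq:g0}
\E\norm{g_0-v}^2\le C\,\E[T1_{U^c}/x_*]=o(L),\qquad\E[g_0g_0^\top]=LJ+o(L).
\end{equation}
Furthermore,
\begin{equation}\label{eq:cov}
\norm{\Gamma-\E[gg_0^\top]}\le C.
\end{equation}
Indeed, the first $K$ rows of the difference equal $\E[T\check D_\ce D_\ce^\top x_\ce/\check x_\ce]$, which is bounded. In the remaining rows both matrices have bounded Frobenius norm, since $\sum_j\sup\norm{q_j}^2\le1$ and $|\Cov(y_e,y_\ce\mid Z,b)|\le x_\ce$ for every link $e$ and every route distribution.

\emph{Step 2: an upper bound on the variance.} We have $h^\top V_N^{-1}h=\max_\theta(2\theta^\top\Gamma h-\theta^\top\Omega\theta)$. Take $\theta=(h,0)$ and bound the conditional variance of $y_\ce$ by $x_\ce$. Completing the square gives
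\begin{align*}
h^\top V_N^{-1}h&\ge\E\bigl[T\{(h^\top D_\ce)^2/x_\ce-x_\ce(h^\top\Xi)^2\}\bigr]-\norm h^2/\lambda\\
&\ge\E[1_U(h^\top D_*)^2/x_*]-o(1)\norm h^2,
\end{align*}
uniformly in $h$. Fix $\eta\in(0,1/2)$. By the definition of $U$, on that set
\[
(h^\top D_*)^2\ge(1-\eta)(h^\top\Pi D_*)^2-\norm h^2/(\eta L^2).
\]
Lemma \ref{lem:geometry}(b) and \eqref{eq:moments} now yield $V_N^{-1}\succeq(1-2\eta)LJ-o(1)I$. As $V_N$ is bounded, $I\preceq CV_N^{-1}$, so $(1+o(1))V_N^{-1}\succeq(1-2\eta)LJ$. Insert this in $a^\top V_Na=\max_h(2a^\top h-h^\top V_N^{-1}h)$ and let $\eta\downarrow0$. For $a\in\range J$ we obtain
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}La^\top V_Na\le a^\top J^+a.
\end{equation}

\emph{Step 3: the influence function.} By \eqref{eq:variational} and \eqref{eq:upper}, $\norm{\theta_a}^2\le C\lambda/L\to0$. Since $\Gamma^\top\theta_a=a$, \eqref{eq:cov} gives $\E[(\theta_a^\top g)g_0]=a+o(1)$. Expanding the square and using \eqref{eq:g0},
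\begin{align*}
0\le L\,\E\bigl[(\theta_a^\top g-a^\top J^+g_0/L)^2\bigr]
&=L\,\E[(\theta_a^\top g)^2]-a^\top J^+a+o(1)\\
&\le La^\top V_Na-a^\top J^+a+o(1).
\end{align*}
Together with \eqref{eq:upper}, this proves the first part of \eqref{eq:goal} and shows that the expression on the left tends to zero. By \eqref{eq:g0} the same holds with $v$ in place of $g_0$. All these variables have mean zero, so Lemma \ref{lem:expansion} gives
\[
\sqrt{NL}\,a^\top(\hat\beta-\beta_0)=\sqrt{N/L}\;a^\top J^+\E_N[v]+o_p(1).
\]
The vector $v$ does not depend on the pilot, and $M/N\to0$. Hence $\sqrt{N/L}\,\E_N[v]-\Delta_N$ tends to zero in mean square. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $h$; constants may depend on it. Put $x'=\hat x(Z(\beta_0+\delta h))$. By compactness, costs remain positive for large $N$, so $x'$ is acyclic. Lemma \ref{lem:flow} gives $\norm{x'-x}\le C\delta$. It also shows that $x'$ and $x$ have the same support when $m\ge C_1\delta$, for a large constant $C_1$. On $U$ we have $x_*=m\ge2\varepsilon\ge C_1\delta$, and the new flow on the detour is
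\begin{equation}\label{eq:newflow}
x_*'=x_*+\delta h^\top D_*+O(\delta^2).
\end{equation}
We construct route distributions $p'$ with mean $x'$ that satisfy, uniformly over trips,
\begin{itemize}
\item[(i)] $\norm{p'-p}_1\le C\delta$ if $m<C_1\delta$;
\item[(ii)] $\sum_y(p'(y)-p(y))^2/p(y)\le C\delta^2/x_*$ if $m\ge C_1\delta$ and the trip is not in $U$;
\item[(iii)] $p'=p\cdot\{1+\delta h^\top v+O(\delta\sigma^{-|\Lk|})\}$ on $U$.
\end{itemize}
In (ii) and (iii), $p'$ will be supported within the support of $p$. The distributions $p'$ define $\mathbb P_{N,h}$, and each construction gives $p'=p$ when $h=0$.

\emph{Step 1: the Markov case.} If $p=\pi_x$ almost surely, take $p'=\pi_{x'}$. For (i), replace the factors in \eqref{eq:markov} one at a time, starting from the end of the route. When the factor of $e=(i,j)$ is replaced, the preceding factors multiply to at most $X_i$, the probability of visiting $i$. The change is therefore at most
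\[
X_i\,|x_e/X_i-x_e'/X_i'|\le|x_e-x_e'|+|X_i-X_i'|.
\]
There are finitely many routes, so (i) follows.

For (ii), let $x_y=\min_{e\in y}x_e$ for an active route $y$. Each numerator and denominator in \eqref{eq:markov} is at least $x_y\ge C_1\delta$, so $|\pi_{x'}(y)/\pi_x(y)-1|\le C\delta/x_y$. Since $\pi_x(y)\le x_y$ and $x_y\ge x_*$, (ii) follows.

On $U$, the first link of the detour has numerator $x_*$, and its later links have factor one. Every other numerator and denominator is at least $\sigma$. Hence $\pi_{x'}(y)/\pi_x(y)=(x_*'/x_*)^{y_*}\{1+O(\delta/\sigma)\}$. Now \eqref{eq:newflow} and $\delta\le x_*$ give (iii).

\emph{Step 2: a general nondegenerate law.} For (i), let $p'$ be the distribution with mean $x'$ that is nearest to $p$ in Euclidean norm. Such distributions form a nonempty polyhedron whose constraint matrix does not depend on $x'$. By \citet{Hof52}, the distance of a point from a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the violation of the constraints. Here the violation is $\norm{x'-x}$, which gives (i).

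For (ii), put $x''=x+(x'-x)/\alpha$ and $p'=p+\alpha(\pi_{x''}-\pi_x)$. For $C_1$ large, $x''$ is a unit flow with the same support as $x$. Since $p\ge\alpha\pi_x$, $p'$ is a distribution with mean $x'$. The bound follows from the argument of Step 1 applied to $x''$.

On $U$, first put
\[
p_1(y)=p(y)\Bigl\{1+\frac{(x_*'-x_*)(y_*-x_*)}{x_*(1-x_*)}\Bigr\}=p(y)\{1+\delta h^\top v+O(\delta)\},
\]
where the second equality uses \eqref{eq:newflow}. This distribution gives the detour probability $x'_*$, and $\norm{p_1-p}_1\le C\delta$. The difference $z$ between $x'$ and the mean of $p_1$ therefore lies in $\Ci(S^-)$ and has norm $O(\delta)$.

The space $\Ci(S^-)$ is spanned by differences of routes in $S^-$. To see this, add a small circulation to the average of all routes in $S^-$. The result is an acyclic unit flow, and hence a mixture of those routes. We may thus write $z=\sum_y\nu(y)y$ over routes in $S^-$, where $\nu$ depends linearly on $z$, $\sum_y\nu(y)=0$ and $\norm\nu_1\le C\delta$. Each of these routes has $p(y)\ge\alpha\sigma^{|\Lk|}$. So $p'=p_1+\nu$ satisfies (iii). It has mass one and mean $x'$, and (iii) shows that it is nonnegative.

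\emph{Step 3: the likelihood ratio.} Let $\bar{\mathbb P}$ have the same distribution of $(Z,b)$ and the conditional route distribution $\bar p=p\cdot(1+\delta h^\top v)$. Off $U$, $\bar p=p$. The squared Hellinger distance between $\mathbb P_{N,h}$ and $\bar{\mathbb P}$ is $\E\sum_y(\sqrt{p'(y)}-\sqrt{\bar p(y)})^2$. By (i)--(iii), it is at most
\[
C\delta^2\Bigl(\sigma^{-2|\Lk|}+\E\Bigl[\frac{1_{U^c}1\{m\ge\varepsilon\}}{x_*}\Bigr]+\E\Bigl[\frac{1\{m<\varepsilon\}}{\max(m,\delta)}\Bigr]\Bigr).
\]
The first term in parentheses is a power of $\log L$. The second is $o(L)$ by Lemma \ref{lem:geometry}(c). The third is $O(1+\log(\varepsilon/\delta))=O(\log L)$ by Lemma \ref{lem:geometry}(a). The total is $o(\delta^2L)=o(1/N)$. Squared Hellinger distance is subadditive over products, so the total variation distance between $\mathbb P_{N,h}^{\otimes N}$ and $\bar{\mathbb P}^{\otimes N}$ tends to zero. Their likelihood ratios with respect to $\mathbb P^{\otimes N}$ therefore differ by $o_p(1)$.

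The log-likelihood ratio of $\bar{\mathbb P}^{\otimes N}$ is $\sum_n\log(1+\delta h^\top v^n)$. We have $\sup|\delta h^\top v|\to0$. The sum $\sum_n(\delta h^\top v^n)^2$ has mean tending to $h^\top Jh$, and hence variance tending to zero. A Taylor expansion gives $h^\top\Delta_N-\frac12h^\top Jh+o_p(1)$. This is bounded in probability, so \eqref{eq:LAN} follows.

\emph{Step 4: the minimax bound.} We use the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96} in the following form. Suppose \eqref{eq:LAN} holds with $\Delta_N\dto\Nor(0,J)$ on a linear space on which $\langle h,h'\rangle=h^\top Jh'$ is an inner product. Then the local minimax risk for a linear functional of $h$, under a loss $w$ as in the theorem, is at least $\int w\,d\Nor(0,s^2)$, where $s$ is the norm of the functional. Take the space $\range J$. There $a^\top h=\langle J^+a,h\rangle$ and $s^2=a^\top J^+a$, which gives \eqref{eq:minimax}.

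By \eqref{eq:LAN} and Le Cam's first and third lemmas, the expansion in \eqref{eq:goal} also holds under $\mathbb P_{N,h}$, and there $\Delta_N\dto\Nor(Jh,J)$. Since $a^\top J^+Jh=a^\top h$,
\[
\delta^{-1}a^\top(\hat\beta-\beta_0-\delta h)\dto\Nor(0,a^\top J^+a)
\]
under $\mathbb P_{N,h}$, for every $h\in\R^K$. This gives equality in \eqref{eq:minimax}.

Finally, let $a\notin\range J$, and choose $h\in\ker J$ with $a^\top h=1$. For each multiple of $h$, the likelihood ratio in \eqref{eq:LAN} tends to one in probability, so the total variation distance from $\mathbb P^{\otimes N}$ tends to zero. Fix $s>0$ and a positive integer $j_0$. The events
\[
\bigl\{|\delta^{-1}(\hat\vartheta_N-a^\top\beta_0)-2js|<s\bigr\},\qquad j=1,\dots,j_0,
\]
are disjoint, so one of them has probability at most $1/j_0$ under $\mathbb P^{\otimes N}$. Taking $\mathcal I=\{2jsh:1\le j\le j_0\}$ shows that the left side of \eqref{eq:minimax} is at least $(1-1/j_0)w(s)$. Letting $j_0$ and $s$ tend to infinity proves the last claim.
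\end{proof}

\end{document}
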